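\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\ep}{\epsilon}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Nash Equilibria]{Nash Equilibria via Smoothing and Stokes' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basu, Basu and Mj showed that a game on a finite product of simplices has a Nash
equilibrium if its best responses are weakly configurable and have closed
graphs. Their proof rests on the Dold--Thom Theorem and Poincar\'e Duality. We
give a short proof that needs only a partition of unity and Stokes' Theorem on a
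ball. The main step replaces a continuous map into a symmetric product of a
compact convex set in $\R^n$ by one that splits into smooth branches near every
point.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The following question in topology underlies this paper.

\smallskip
Let $K\subset\R^n$ be nonempty, compact and convex. Suppose that to each $x\in K$
we assign an unordered $M$-tuple $F(x)$ of points of $K$, repetitions allowed,
and that $F(x)$ varies continuously with $x$. Must some $x$ be one of the points
of $F(x)$?

\smallskip
The answer has long been known to be yes \cite{maxwell}. We show that the
calculus proof of Brouwer's Theorem, which is the case $M=1$, can be made to work
for every $M$ at almost no extra cost. This yields a simple proof of the main
theorem of Basu, Basu and Mj \cite[Theorem 3.2]{bbm}: an $N$-person game whose
best responses are weakly configurable and have closed graphs has a Nash
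equilibrium (Theorem \ref{nash}).

\subsection{Preliminaries}
Nash's theorem \cite{nash} concerns multilinear costs, for which the sets of best
responses are convex. In \cite{bbm} these sets may be disconnected. Convexity is
replaced by the requirement that some finite family of approximate best
responses, counted with multiplicity, move continuously. The proof given there
obtains a homological selection for each player from the Dold--Thom and Hurewicz
Theorems. It then intersects the resulting cycles by means of cup products,
Poincar\'e Duality and general position.

There is a second route through the older literature. As we shall see in Section
\ref{sec:nash}, taking a product over the players reduces the theorem to the
question above. That question is settled by Maxwell's Lefschetz theorem for maps
of a compact polyhedron into its symmetric product \cite{maxwell}, and also by
the homology theories for weighted multivalued maps of Darbo \cite{darbo} and
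Jerrard \cite{jerrard}. The difficulty is then contained in the result quoted:
one has to make a multivalued map act on homology, and then prove a Lefschetz
formula for this action.

On the analytic side, De Lellis and Spadaro \cite[Theorem 2.1]{ds} prove a Stokes
formula for Lipschitz multivalued maps in the sense of Almgren, and Soultanis
\cite[Theorem 1.1]{soultanis} proves that pull-back by such maps commutes with
exterior differentiation. Both use almost everywhere differentiability of
multivalued maps and an induction on the number of points. The first also uses
the compactness theorem for integral currents. The second is the closest to our
argument, since its inductive step approximates a map by locally decomposable
ones.

We use none of these results. A single formula (Lemma \ref{smooth}) takes us from
a merely continuous multifunction to one with smooth local branches, after which
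the ordinary Stokes Theorem applies. No homology, triangulation, induction or
prior fixed point theorem is needed. The complete proof consists of Lemma
\ref{smooth} and Theorems \ref{fixed} and \ref{nash}.

Several of its ingredients are borrowed. Averaging sample values of a
multifunction with a partition of unity is the device of Michael \cite{michael}
and Cellina \cite{cellina} for convex values. The Stokes argument for $M=1$ is
classical and goes back to Kronecker's integral; see \cite{kannai,carbery} for
short accounts. Summing a differential form over branches is the familiar trace,
as in \cite{ds,soultanis}. What we have not found elsewhere is the smoothing of
Lemma \ref{smooth} and the proof that results from it. The Homological Selection
Theorem of \cite{bbm} is bypassed, and is not reproved here.

\subsection{Nash Equilibria}
We keep the notation of \cite{bbm}. Player $i$, for $1\le i\le N$, picks a point
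$a_i$ of a finite dimensional simplex $\A_i$ and pays $r_i(a)$, where
$a=(a_1,\dots,a_N)$ lies in $\A=\A_1\times\dots\times\A_N$. Deleting the $i$-th
coordinate of $a$ gives $a_{-i}\in\A_{-i}$. All distances are Euclidean.

\begin{defn}
The \emph{best response} $R_i(a_{-i})$ is the set of points of $\A_i$ at which
$r_i(\,\cdot\,,a_{-i})$ attains its minimum. As in \cite{bbm}, it is taken to be
nonempty and compact. The \emph{graph} of $R_i$ is
\[
\gr(R_i)=\{a\in\A : a_i\in R_i(a_{-i})\},
\]
and a \emph{Nash equilibrium} is a point of $\bigcap_i\gr(R_i)$.
\end{defn}

\subsection{Motivational Example: The Square Root}
The multifunction $z\mapsto\pm\sqrt z$ on the unit disk has no continuous branch
near $0$. Multiply it by a smooth cutoff $\chi$ that vanishes for $|z|\le\delta$
and equals $1$ for $|z|\ge2\delta$. The new multifunction $\pm\chi(z)\sqrt z$ is
uniformly close to the old one, and it has two smooth branches near \emph{every}
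point. Near $0$ both of them vanish identically. The branches are still exchanged
on going round the origin, but a sum over both is unaffected by the exchange. So
we may pull back a closed form by each branch and add, and the result is a smooth
closed form on the whole disk.

The general case follows the same pattern: points that are about to collide are
made to coincide on an open set.

\subsection{Unordered Tuples of Points}
For $X\subset\R^n$ and $M\ge1$, let $C_M(X)=X^M/\Sigma_M$ be the space of
unordered $M$-tuples $[y_1,\dots,y_M]$ of points of $X$. The distance between
$[y_1,\dots,y_M]$ and $[z_1,\dots,z_M]$ is
\[
\min_{\sigma\in\Sigma_M}\ \max_j\,|y_{\sigma(j)}-z_j|.
\]
Thus two tuples are close when their entries can be matched in close pairs. For a
map $F$ into $C_M(X)$, we write $y\in F(x)$ if $y$ is an entry of $F(x)$, and we
put $\gr(F)=\{(x,y):y\in F(x)\}$. A sum over $y\in F(x)$ is always taken with
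multiplicity, so it has $M$ terms.

\subsection{Hypotheses for Existence of Equilibria}
The following is \cite[Definitions 1.5 and 1.6]{bbm}.

\begin{defn}\label{wc}
The response $R_i$ is \emph{weakly configurable} if for each $\ep>0$ there are an
integer $M_i\geq 1$, a continuous map $f_i:\A_{-i}\to C_{M_i}(\A_i)$ and nonempty
compact sets $R_{i,\ep}(a_{-i})\subset\A_i$ with the following property. For
every $a_{-i}$, the set $R_{i,\ep}(a_{-i})$ contains the entries of
$f_i(a_{-i})$, and its Hausdorff distance from $R_i(a_{-i})$ is less than $\ep$.
\end{defn}

The integer $M_i$ may depend on $\ep$. All we shall need from the definition is
that
\begin{equation}\label{near}
\dist\bigl(y,R_i(a_{-i})\bigr)<\ep\qquad\text{whenever } y\in f_i(a_{-i}).
\end{equation}
Conversely, a continuous $f_i$ satisfying \eqref{near} meets the definition:
adjoin the entries of $f_i(a_{-i})$ to $R_i(a_{-i})$ to obtain
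$R_{i,\ep}(a_{-i})$. We name two hypotheses, the first as in \cite{bbm}.

\smallskip
\noindent\textbf{(A2)} Every $R_i$ is weakly configurable.

\noindent\textbf{(C)} Every $\gr(R_i)$ is closed in $\A$.
\smallskip

Hypothesis (C) adds nothing to the setting of \cite{bbm}. There the $R_i$ are
taken to be continuous in the Hausdorff metric (see the discussion before
\cite[Proposition 2.9]{bbm}), and compactness of their graphs is used in the last
step of the proof. Continuity of $R_i$ gives (C), because $\gr(R_i)$ is the zero
set of $a\mapsto\dist(a_i,R_i(a_{-i}))$. Continuity of the costs also gives (C),
because $\gr(R_i)$ is defined by the inequalities $r_i(a)\le r_i(b,a_{-i})$,
$b\in\A_i$. Section \ref{sec:ex} shows that (C) cannot simply be omitted.

\section{Smooth Local Selection}\label{sec:smooth}
In this section we answer the opening question. The first step is to approximate
the coordinate $y$ on $\gr(F)$ by a smooth function that locally depends on $x$
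alone.

\begin{lemma}\label{smooth}
Let $K\subset\R^n$ be compact and convex with $0\in K$. Let $F:\R^n\to C_M(K)$ be
continuous and let $\ep>0$. Then there are an open set $W\subset\R^n\times\R^n$
containing $\gr(F)$ and a smooth map $g:W\to\R^n$ with values in $K$ such that
\begin{enumerate}
\item[(a)] $g(x,y)$ is locally independent of $y$;
\item[(b)] $|g(x,y)-y|<\ep$ whenever $x\in K$;
\item[(c)] $g(x,y)=0$ for all $x$ outside some compact set.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $a\in K$, surround the distinct points of $F(a)$ by disjoint open balls
centered at them, of radius less than $\ep$. Let $V_a$ be the union of these
balls, and let $p_a:V_a\to K$ send each ball to its center. Then $p_a$ is locally
constant and $|p_a(y)-y|<\ep$. By continuity of $F$, the set $U_a$ of those $x$
for which all entries of $F(x)$ lie in $V_a$ is an open neighborhood of $a$.

Take a smooth partition of unity for this cover of $K$. That is, take a finite
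set $S\subset K$ and smooth functions $\phi_a\ge0$ on $\R^n$, $a\in S$, such that
$\supp\phi_a$ is a compact subset of $U_a$ and $\sum_a\phi_a\le1$, with equality
on $K$. Put
\[
W=\bigcap_{a\in S}\bigl\{(x,y): x\notin\supp\phi_a\ \text{ or }\ y\in V_a\bigr\},
\qquad
g(x,y)=\sum_{a\in S}\phi_a(x)\,p_a(y),
\]
where a term is read as $0$ if $x\notin\supp\phi_a$.

The set $W$ is open, and it contains $\gr(F)$ because $\supp\phi_a\subset U_a$.
Near any point of $W$, each term of $g$ is $\phi_a(x)$ times a constant vector.
Hence $g$ is smooth and (a) holds. The value $g(x,y)$ is a convex combination of
$0$ and points $p_a(y)$, so it lies in $K$. For $x\in K$ we have
$g(x,y)-y=\sum_a\phi_a(x)(p_a(y)-y)$, which gives (b). Finally (c) holds because
the $\phi_a$ have compact support.
\end{proof}

Recall the solid angle form on $\R^n\setminus\{0\}$, $n\ge2$:
\[
\omega=|z|^{-n}\sum_{k=1}^n(-1)^{k-1}z_k\,
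dz_1\wedge\dots\wedge\widehat{dz_k}\wedge\dots\wedge dz_n .
\]
It is closed, since the vector field $z/|z|^n$ has divergence zero. Its integral
over any sphere centered at $0$ is the area of the unit sphere, and so is
positive.

\begin{theorem}[cf.\ Maxwell \cite{maxwell}]\label{fixed}
Let $K\subset\R^n$ be nonempty, compact and convex, and let $F:K\to C_M(K)$ be
continuous. Then $x\in F(x)$ for some $x\in K$.
\end{theorem}

\begin{proof}
We may assume that $n\ge2$ and $0\in K$. Suppose that there is no such $x$. By
compactness there is $\ep>0$ with $|x-y|\ge\ep$ for all $x\in K$ and $y\in F(x)$.
Extend $F$ to $\R^n$ by composing with the nearest point retraction onto $K$.
Take $W$ and $g$ from Lemma \ref{smooth}, and put
\[
h_y(x)=x-g(x,y),\qquad (x,y)\in W.
\]
If $y\in F(x)$ then $h_y(x)\ne0$. Indeed, otherwise $x=g(x,y)\in K$, and (b)
gives $|x-y|<\ep$. After shrinking $W$ around $\gr(F)$, we may therefore assume
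that $h_y(x)\neq0$ throughout $W$. Define an $(n-1)$-form $\alpha$ on $\R^n$,
point by point, by
\[
\alpha_x=\sum_{y\in F(x)}(h_y^*\omega)_x .
\]

We claim that $\alpha$ is smooth and closed. Fix $x_0$ and write
$F(x_0)=[b_1,\dots,b_M]$. By (a) there are open balls $B$ about $x_0$ and $B_j$
about $b_j$ such that $B\times B_j\subset W$, and such that $h_y=h_{b_j}$ on all
of $B$ for every $y\in B_j$. If $x\in B$ is close enough to $x_0$, continuity of
$F$ lets us write $F(x)=[y_1,\dots,y_M]$ with $y_j\in B_j$. Then
$(h_{y_j}^*\omega)_x=(h_{b_j}^*\omega)_x$ for every $j$. Hence
\begin{equation}\label{local}
\alpha=h_{b_1}^*\omega+\dots+h_{b_M}^*\omega\qquad\text{near }x_0 .
\end{equation}
The right side is a sum of pull-backs of a closed form by $M$ fixed smooth maps.
This proves the claim.

By (c), every $h_y$ is the identity outside one compact set, so $\alpha=M\omega$
there. For a large ball $D$ centered at $0$, Stokes' Theorem now gives
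\[
0=\int_Dd\alpha=\int_{\partial D}\alpha=M\int_{\partial D}\omega>0,
\]
which is a contradiction.
\end{proof}

\begin{rmk}
Multiplicities enter in \eqref{local}, where the entries of $F(x)$ are matched
one to one with those of $F(x_0)$. Continuity in the Hausdorff metric supplies no
such matching. Indeed, \cite[Section 4]{bbm} gives a game with
Hausdorff-continuous finite best responses and no equilibrium.
\end{rmk}

\section{Existence of Nash Equilibria}\label{sec:nash}
We now apply Theorem \ref{fixed} to all the players at once.

\begin{theorem}[Basu--Basu--Mj]\label{nash}
If an $N$-person game satisfies \textup{(A2)}, then the closures of
$\gr(R_1),\dots,\gr(R_N)$ have a common point. In particular, a game satisfying
\textup{(A2)} and \textup{(C)} has a Nash equilibrium.
\end{theorem}

\begin{proof}
Given $\ep>0$, choose continuous maps $f_i:\A_{-i}\to C_{M_i}(\A_i)$ satisfying
\eqref{near}, and put $M=M_1\cdots M_N$. For $a\in\A$, let
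\[
F(a)=f_1(a_{-1})\times\dots\times f_N(a_{-N})\in C_M(\A)
\]
be the list of the $M$ points obtained by picking one of the $M_i$ entries of
$f_i(a_{-i})$ for each $i$. Matchings of the factors within distance $\delta$
induce a matching of the products within distance $\sqrt N\delta$, so $F$ is
continuous.

By Theorem \ref{fixed} there is $a^\ep\in\A$ with $a^\ep\in F(a^\ep)$. This says
that $a^\ep_i\in f_i(a^\ep_{-i})$ for every $i$. By \eqref{near}, the point
$a^\ep$ is within $\ep$ of every $\gr(R_i)$. Since $\A$ is compact, $a^\ep$
converges along some sequence $\ep\to0$, and the limit lies in the closure of
every $\gr(R_i)$.
\end{proof}

\begin{rmk}
The proof uses only that each $\A_i$ is a nonempty compact convex subset of a
Euclidean space, and that for each $\ep$ some continuous
$f_i:\A_{-i}\to C_{M_i}(\A_i)$ has its graph in the $\ep$-neighborhood of
$\gr(R_i)$. The costs play no further role. So the variant in \cite{bbm} in which
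$R_i$ consists of local minima is covered too, with (A2) and (C) imposed on these
sets.
\end{rmk}

\begin{rmk}
Theorem \ref{nash} contains Brouwer's Theorem. Given a continuous self-map $f$ of
a simplex, let two players choose points $x$ and $y$ of the simplex at costs
$|x-y|$ and $|y-f(x)|$. Both hypotheses hold, and the equilibria are the pairs
$(x,x)$ with $f(x)=x$. Every proof of Theorem \ref{nash} must therefore prove or
quote a result of at least that strength. The argument of Section
\ref{sec:smooth} has the same two steps as the calculus proof of Brouwer's
Theorem: a smoothing, and one application of Stokes' Theorem.
\end{rmk}

\section{A Counterexample}\label{sec:ex}
We finish with a game that satisfies (A2) and has no equilibrium. It shows that
the closures in Theorem \ref{nash} are needed when no continuity is assumed.

Let $\A_1=\A_2=[0,1]$, with coordinates $x$ and $y$. Define compact sets
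\[
T(0)=\{1\},\qquad
T(x)=[0,1]\setminus(0,2x)\quad\text{for }x>0,
\]
and costs $r_1(x,y)=|x-y|$ and $r_2(x,y)=\dist(y,T(x))$. Then $R_1(y)=\{y\}$ and
$R_2(x)=T(x)$. Since $x\notin T(x)$ for every $x$, there is no equilibrium.

The response $R_1$ is single valued and continuous, hence weakly configurable.
For $R_2$, given $\ep>0$, put $f(x)=\max(0,1-2x/\ep)$. If $x=0$ or $x\ge\ep/2$,
then $f(x)\in T(x)$. If $0<x<\ep/2$, every point of $[0,1]$ is within $2x<\ep$ of
$T(x)$. So $f$ satisfies \eqref{near} with $M_2=1$, and (A2) holds. The point
$(0,0)$ lies in the closure of both graphs, but not in $\gr(R_2)$.

\begin{thebibliography}{99}

\bibitem{bbm}
A. Basu, S. Basu and M. Mj, \emph{Nash equilibria via duality and homological
selection}, arXiv:1111.0754.

\bibitem{carbery}
A. Carbery, \emph{The Brouwer fixed point theorem and the Borsuk--Ulam theorem},
arXiv:1205.4540.

\bibitem{cellina}
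A. Cellina, \emph{Approximation of set valued functions and fixed point
theorems}, Ann. Mat. Pura Appl. (4) \textbf{82} (1969), 17--24.

\bibitem{darbo}
G. Darbo, \emph{Estensione alle mappe ponderate del teorema di Lefschetz sui
punti fissi}, Rend. Sem. Mat. Univ. Padova \textbf{31} (1961), 46--57.

\bibitem{ds}
C. De Lellis and E. Spadaro, \emph{Multiple valued functions and integral
currents}, arXiv:1306.1188.

\bibitem{jerrard}
R. Jerrard, \emph{Homology with multiple-valued functions applied to fixed
points}, Trans. Amer. Math. Soc. \textbf{213} (1975), 407--427.

\bibitem{kannai}
Y. Kannai, \emph{An elementary proof of the no-retraction theorem}, Amer. Math.
Monthly \textbf{88} (1981), 264--268.

\bibitem{maxwell}
C. N. Maxwell, \emph{Fixed points of symmetric product mappings}, Proc. Amer.
Math. Soc. \textbf{8} (1957), 808--815.

\bibitem{michael}
E. Michael, \emph{Continuous selections. I}, Ann. of Math. (2) \textbf{63}
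(1956), 361--382.

\bibitem{nash}
J. Nash, \emph{Non-cooperative games}, Ann. of Math. (2) \textbf{54} (1951),
286--295.

\bibitem{soultanis}
E. Soultanis, \emph{Pull-back of differential forms by multi-valued Sobolev maps,
and the quasiregularity of the multi-valued inverse of a quasiregular map},
arXiv:2511.19357.

\end{thebibliography}

\end{document}
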